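\documentclass[authoryear,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cN}{\mathcal N}
\newcommand{\step}[1]{\smallskip\noindent\textit{$\circ$~#1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Estimation of periodic input from phase-locked workload observations\\ in a Lévy-driven storage system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A storage system is fed by a Lévy process without negative jumps that runs at a periodically varying speed. The workload is observed once per period, always at the same phase. We prove that in a stable system these observations determine both the Lévy exponent and the entire periodic profile. This holds for every continuous, strictly increasing time change, unless the Lévy process is deterministic or a subordinator with positive drift. For compound Poisson input we give an explicit inversion formula. It estimates the arrival rate from $n$ observations at the uniform rate $(\log n/n)^{s/(2s+5)}$, which we show to be minimax optimal. Here the arrival rate and job-size density have $s$ bounded derivatives, job sizes have a bounded second moment, the arrival rate is bounded away from zero, and the load is bounded away from one. For tempered stable input no polynomial rate is possible. If the job-size distribution may also vary in time, identifiability fails.
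\end{abstract}

\end{frontmatter}

\section{Introduction}
The demand offered to a service or storage system usually follows a cycle, and capacity decisions depend on the shape of that cycle. The available data are often limited to readings of the workload on an equidistant grid. \citet{nmr} showed that such readings suffice to estimate the Lévy exponent of a time-homogeneous subordinator input. In that setting one can therefore do without the Poisson probing of \citet{rbm}.

For cyclic input there is a classical objection to equidistant readings: the grid may be \emph{phase-locked} with the input, which is a standard argument for Poisson probing \citep{roughan,bmvb}. The extreme case is a reservoir that is gauged every midnight. Even if the cumulative input could be read at those instants, one would see only i.i.d.\ daily totals. These carry no information on how the input is spread over the day.

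This paper shows that the midnight \emph{workloads} do carry this information. The mechanism is easiest to see for non-decreasing input. A system that starts at level $x$ and drains at unit rate cannot be empty before time $x$. The previous reading thus selects the part of the cycle in which the reflection at zero acts, and its randomness takes over the role of random probing times.

\subsection{Approach and main contributions}
The input is $Y(\Lambda(t))$, with $Y$ a Lévy process without negative jumps and $\Lambda$ a continuous, strictly increasing function with periodic increments. Both are unknown.

Our first result is that the phase-locked workload observations of a stable system identify $\Lambda$ and the law of $Y$ (Theorem~\ref{t:id}). A Brownian component and any Blumenthal--Getoor index are allowed. We exclude only deterministic $Y$ and subordinators with positive drift, for which the statement is false. The proof rests on a backward uniqueness property of Lévy processes on a half-line.

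Second, for the M$_t$/G/1 queue we solve the inverse problem explicitly (Theorem~\ref{t:inv}). We run the input backwards in time from an observable regression function, and find $\Lambda(t)$ as the first zero of the result.

Third, we determine the minimax rate for the M$_t$/G/1 queue, under smoothness, positivity, moment and stability conditions and with unknown job-size distribution (Theorem~\ref{t:rate}). For an arrival rate with $s$ derivatives the uniform rate is $(\log n/n)^{s/(2s+5)}$. The familiar exponent when all arrival times are observed is $s/(2s+1)$, so a single reading per cycle costs exactly two degrees of ill-posedness.

Finally, two results mark the limits of what is possible. If the job-size distribution may depend on time, a periodic queue can be indistinguishable from an ordinary M/G/1 queue (Theorem~\ref{t:non}). For tempered stable subordinators, including an inverse Gaussian process, the profile is identifiable but the minimax risk decays no faster than a power of $1/\log n$ (Theorem~\ref{t:log}). We do not prove upper bounds on the risk for input of infinite intensity.

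\subsection{Related literature}
Nonparametric inference from discrete workload observations goes back to \citet{hp}. It was developed for Poisson probing by \citet{rbm} and \citet{r23}, and for equidistant grids by \citet{nmr}. Recently \citet{jk} estimated the job-size distribution at a nearly parametric rate, by decompounding the increments that start above the grid width. All these papers assume time-homogeneous input. Work on cyclic arrival rates, such as \citet{cln} and \citet{bmr}, uses observed arrival times. We know of no earlier result on recovering a periodic profile from workloads observed at one phase.

In the inverse first-passage problem \citep{cccs,ej} a boundary is recovered from crossing probabilities with a fixed starting point and a varying horizon. In our problem the horizon is fixed and the starting point varies. For the heat equation, backward uniqueness on a half-line or half-space is known from \citet{mz} and \citet{ess}. Lemma~\ref{l:bu} is an analogue for Lévy processes.

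We borrow several further ideas. Compound Poisson `distributions' at negative times underlie the finite-time ruin formulas of \citet{pl}. The first step of our estimator combines the screening used by \citet{jk} with series decompounding as in \citet{bg}. The counting argument in Section~\ref{s:log} follows the method of \citet{mandache} for an elliptic inverse problem.

\section{Model}\label{s:model}
Let $Y(\cdot)$ be a Lévy process without negative jumps. Throughout we assume that
\begin{equation}\label{e:A}
Y(r)-cr \text{ has non-monotone paths for every } c>0. \tag{A}
\end{equation}
Equivalently, $Y$ is a non-zero subordinator without drift, or is itself non-monotone. A \emph{profile} is a continuous, strictly increasing function $\Lambda:\bbR\to\bbR$ with $\Lambda(0)=0$ and $\Lambda(t+1)=\Lambda(t)+1$. Its inverse is denoted by $b$. The input, net input and workload are
\[
J(t)=Y(\Lambda(t)),\qquad X(t)=J(t)-t,\qquad V(t)=X(t)+\max\Big\{V(0),-\inf_{0\le u\le t}X(u)\Big\},
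\]
with $V(0)$ independent of $Y$. We observe $V_i=V(i)$ for $i=0,1,\ldots$ The units are thus chosen so that the grid width and the output rate equal one, and the grid width is a period of the input. The normalization $\Lambda(1)=1$ only fixes the time scale of $Y$.

The Lévy exponent $\varphi(\alpha)=\log\bbE e^{-\alpha X(1)}$, $\alpha\ge0$, determines the law of $Y$, so a model is a pair $(\varphi,\Lambda)$. We call it \emph{stable} if $\bbE Y(1)<1$. The setting of \citet{nmr} is that of a subordinator with $\Lambda(t)=t$.

The observations form a time-homogeneous Markov chain, whose kernel we denote by $P$. Given $V_0=x$,
\begin{equation}\label{e:V1}
V_1=X(1)+\max\{x,B\},\qquad B=-\inf_{0\le t\le1}X(t)=\sup_{0\le r\le1}\big(b(r)-Y(r)\big).
\end{equation}

We need some facts from \citet[Chapter VII]{bertoin}. Let $U$ be a non-monotone Lévy process without negative jumps, and put $\kappa(\alpha)=\log\bbE e^{-\alpha U(1)}$ and $\tau_x=\inf\{t:x+U(t)<0\}$. The function $\kappa$ is convex, with $\kappa(\alpha)\to\infty$ and $\kappa'(\alpha)=O(\alpha)$ as $\alpha\to\infty$. Almost surely $\tau_0=0$, and $x+U(\tau_x)=0$ when $\tau_x<\infty$. Moreover, $\bbP(\tau_x\le T)\le e^{T\kappa(\alpha)-\alpha x}$ whenever $\kappa(\alpha)\ge0$. Kendall's identity states that
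\begin{equation}\label{e:kendall}
t\,\bbP(\tau_x\in\dd t)\,\dd x=x\,\bbP(-U(t)\in\dd x)\,\dd t,\qquad t,x>0.
\end{equation}
We also use Harris' inequality: events that are all increasing, or all decreasing, in the increments of $Y$ are positively correlated. For the events below, this follows from the version for independent variables by discretizing time.

\section{Identifiability}\label{s:id}

\begin{theorem}\label{t:id}
Let $(\varphi_1,\Lambda_1)\neq(\varphi_2,\Lambda_2)$ be two models satisfying \eqref{e:A}. Then their kernels $P$ are different. If both models are stable, the two laws of $(V_i)_{i\ge0}$ are mutually singular, whatever the initial distributions.
\end{theorem}

\begin{remark}
Assumption \eqref{e:A} cannot be dropped. If $Y$ is a subordinator with drift $c>0$, then $B$ depends on $b$ only through the running maximum of $b(r)-cr$. If $Y$ is deterministic, then $B$ is a single number.
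\end{remark}

\begin{remark}
The proof shows that, given the law of $Y$, the law of the single random variable $B$ determines the function $b$. By \eqref{e:V1}, the theorem applies equally to a net input $Y(t)-b(t)$, that is, to homogeneous input with an unknown periodic service speed of known mean. By subsampling, it also covers any grid width that is a known rational multiple of the period.
\end{remark}

The key step is the following lemma.

\begin{lemma}\label{l:bu}
Let $U$ be as in Section~\ref{s:model} and $T>0$. Let $f:[0,T]\to\bbR$ and $k:[0,\infty)\to\bbR$ be bounded Borel functions, with $k=0$ a.e.\ outside a bounded set. If
\begin{equation}\label{e:bu}
\bbE[f(\tau_x);\tau_x\le T]+\bbE[k(x+U(T));\tau_x>T]=0\quad\text{for a.e. }x>0,
\end{equation}
then $f=0$ a.e.\ and $k=0$ a.e.
\end{lemma}

\begin{proof}
We first recall a classical fact. Let $g$ be bounded, with bounded support in $[0,\infty)$. If $\hat g(z)=\int e^{zy}g(y)\,\dd y$ grows at most polynomially as $z\to+\infty$, then $g=0$ a.e. Indeed, $\hat g$ is entire of exponential type and bounded on $\operatorname{Re}z\le0$. The Phragmén--Lindelöf principle in the two remaining quadrants shows that $\hat g$ is a polynomial, and $\hat g(z)\to0$ as $z\to-\infty$.

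By Fubini's theorem, changing $k$ on a null set does not affect \eqref{e:bu}. We may thus assume that $k$ has bounded support, and we set $k=0$ on $(-\infty,0)$. Put $f_1(t)=f(t)-\bbE k(U(T-t))$. By the strong Markov property at $\tau_x$, equation \eqref{e:bu} becomes
\[
\bbE[f_1(\tau_x);\tau_x\le T]+\bbE k(x+U(T))=0\quad\text{for a.e. }x>0.
\]
Multiply by $e^{\alpha x}$ and integrate over $x>0$. The second term gives $e^{T\kappa(\alpha)}\hat k(\alpha)+O(1/\alpha)$, the remainder being the integral over $x<0$. By \eqref{e:kendall}, the first term gives
\[
\int_0^T\frac{f_1(t)}{t}\,\bbE\big[U(t)^-e^{-\alpha U(t)}\big]\dd t
=\kappa'(\alpha)\hat f_1(\kappa(\alpha))+\int_0^T\frac{f_1(t)}{t}\,\bbE\big[U(t)^+e^{-\alpha U(t)}\big]\dd t,
\]
where $U^\pm=\max\{\pm U,0\}$ and we used $-\bbE[U(t)e^{-\alpha U(t)}]=t\kappa'(\alpha)e^{t\kappa(\alpha)}$.

With $f_1$ replaced by $1$, the left side equals $\int_0^\infty e^{\alpha x}\bbP(\tau_x\le T)\,\dd x<\infty$. Hence $\int_0^Tt^{-1}\bbE[U(t)^+e^{-\alpha U(t)}]\,\dd t$ is finite, and it decreases in $\alpha$. We conclude that
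\begin{equation}\label{e:O1}
\kappa'(\alpha)\hat f_1(\kappa(\alpha))+e^{T\kappa(\alpha)}\hat k(\alpha)=O(1),\qquad\alpha\to\infty.
\end{equation}
The first term is $O(\alpha e^{T\kappa(\alpha)})$. So $\hat k(\alpha)=O(\alpha)$, and $k=0$ a.e. We may now take $k\equiv0$, so that $f_1=f$. Since $\kappa'$ is increasing and eventually positive, \eqref{e:O1} shows that $\hat f$ is bounded at $+\infty$. Therefore $f=0$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:id}]
Suppose first that the two models have the same kernel. By \eqref{e:V1}, $V_1-x\to X(1)$ as $x\to\infty$, so $\varphi_1=\varphi_2$. Also by \eqref{e:V1}, the values of $V_1$ started from $x$ and from $0$ differ by $(x-B)^+$. Hence
\[
\bbE(x-B)^+=\int_0^\infty\big(P(0,[0,y])-P(x,[0,y])\big)\,\dd y,\qquad x\ge0,
\]
and $B$ has the same law in both models. For $r\in[0,1]$ and $j=1,2$, define
\[
u_j(r,y)=\bbP\big(y+Y(t)\ge b_j(r+t)\text{ for all }t\in[0,1-r]\big),\qquad d=u_1-u_2.
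\]
Then $d(0,\cdot)=0$ and $d(1,\cdot)=0$, and each $u_j(r,\cdot)$ is a distribution function.

\step{The functions $u_1$ and $u_2$ agree above both boundaries}
Let $\ell$ be an affine function with slope $c>0$ such that $\ell\ge\max\{b_1,b_2\}$ on $[r_0,r_1]\subseteq[0,1]$. Put $U(t)=Y(t)-ct$ and $T=r_1-r_0$. A path that starts above $\ell$ cannot cross $b_1$ or $b_2$ before it crosses $\ell$. The strong Markov property therefore gives, for $x>0$,
\begin{equation}\label{e:line}
\begin{split}
d(r_0,\ell(r_0)+x)={}&\bbE\big[d(r_0+\tau_x,\ell(r_0+\tau_x));\tau_x\le T\big]\\
&+\bbE\big[d(r_1,\ell(r_1)+x+U(T));\tau_x>T\big].
\end{split}
\end{equation}
Take $\ell(t)=1+t$ on $[0,1]$. Lemma~\ref{l:bu} shows that $d(t,1+t)=0$ for a.e.\ $t$. Now fix $r\in(0,1)$ and use the same line on $[r,1]$. By \eqref{e:kendall}, for a.e.\ $x$ the law of $\tau_x$ gives no mass to a given null set. So $d(r,y)=0$ for a.e.\ $y>1+r$.

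Next take $\ell(t)=\max\{b_1(r),b_2(r)\}+ct$ on $[0,r]$. The left side of \eqref{e:line} is zero, and we have just shown that $k=d(r,\ell(r)+\cdot)$ vanishes a.e.\ outside a bounded set. By the lemma, $k=0$ a.e. Letting $c\downarrow0$ and using right-continuity, we obtain
\begin{equation}\label{e:agree}
u_1(r,y)=u_2(r,y)\qquad\text{for all }r\in(0,1),\ y\ge\max\{b_1(r),b_2(r)\}.
\end{equation}

\step{The boundaries coincide}
Suppose that $b_1>b_2$ on an interval $[r',r'']\subset(0,1)$. Choose $c>0$ with $c(r''-r')<b_1(r'')-b_1(r')$, and let $r$ minimize $b_1(t)-ct$ over $[r',r'']$. Then $r<r''$ and, because $\tau_0=0$,
\[
u_1(r,b_1(r))\le\bbP\big(Y(t)\ge ct\text{ for all }t\le r''-r\big)=0.
\]
Now let $\delta=(b_1(r)-b_2(r))/2$. Choose $t_0\in(0,1-r)$ so small that $b_2(r+t_0)\le b_2(r)+\delta$ and $\bbP(\inf_{[0,t_0]}Y\ge-\delta)>0$. Choose $a>0$ with $\bbP(\inf_{[0,1]}Y\ge-a)>0$. As $Y$ has a Brownian part or positive jumps, $\bbP(Y(t_0)\ge a+1)>0$. By Harris' inequality and the Markov property at $t_0$, the product of these three probabilities is a lower bound for $u_2(r,b_1(r))$. This contradicts \eqref{e:agree}. By symmetry $b_1=b_2$, which proves the first assertion.

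\step{One trajectory determines the kernel}
Consider a stable model, and extend $Y$ to the whole real line. The sequence $V^*_i=\sup_{t\le i}(X(i)-X(t))$ is finite. It is stationary and ergodic, being a function of the i.i.d.\ periods of the input. Since $X(t)\to-\infty$, we have $V_i=V_i^*$ eventually. So the empirical distribution of the pairs $(V_{i-1},V_i)$ converges a.s.\ to $\pi(\dd x)P(x,\dd y)$, where $\pi$ is the law of $V_0^*$. By \eqref{e:V1}, $P(x,\cdot)$ is weakly continuous in $x$. The second assertion thus follows from the first once we show that $\pi$ has support $[0,\infty)$.

By time reversal, $\pi$ is the law of $W=\sup_{r\ge0}Z(r)$, where $Z(r)=Y(r)+b(-r)\le Y(r)$ and $Z(r)\to-\infty$. Fix $0<a<a'$. We first show that $\bbP(W\le a)>0$. Choose $T>0$ with $\bbP(\sup_{r\ge T}Z(r)\le0)>0$, and put $U(r)=Y(r)-ar/(2T)$. Split $[0,T]$ into intervals so short that on each, with positive probability, $U$ rises at most $a/2$ above its initial value. By \eqref{e:A}, the increment of $U$ over each interval is non-positive with positive probability. All these events are decreasing, so they occur together with positive probability. When they do, $W\le a$.

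It remains to move $W$ into $(a,a')$. Suppose that $Y$ has a Brownian part. Adding $\theta\min\{r,1\}$ to $Y$ gives an equivalent law, and the new supremum is continuous in $\theta$ and tends to infinity. On $\{W\le a\}$ it therefore lies in $(a,a')$ for some rational $\theta$. Hence $\pi((a,a'))>0$.

Otherwise, choose $z_0>0$ such that $Y$ has jumps exceeding $z_0$, and an integer $k>a'/z_0$. Add jumps $z_1,\ldots,z_k>z_0$ at times $r_1,\ldots,r_k$. As $Z$ has no negative jumps, $r\mapsto\sup_{t\ge r}Z(t)$ is continuous, so the new supremum is continuous in $(r_1,\ldots,r_k)$. It exceeds $a'$ when all $r_i$ are small, and equals $W$ when all are large. On $\{W\le a\}$ it thus lies in $(a,a')$ for a non-empty open set of times. The multivariate Mecke equation for the Poisson measure of jumps \citep[Theorem 4.4]{lp} now gives $\pi((a,a'))>0$.
\end{proof}

\section{Estimator of the periodic profile}\label{s:est}
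In this section and the next, $Y$ is compound Poisson with Lévy measure $\nu=mG$, where $m>0$ and $G$ is the job-size distribution on $(0,\infty)$. If $\Lambda$ is differentiable, this is the M$_t$/G/1 queue with arrival rate $\lambda=m\Lambda'$. For every real $r$ define the finite signed measure
\[
\mu_r=e^{-mr}\sum_{k\ge0}\frac{r^k}{k!}\,\nu^{*k}.
\]
For $r\ge0$ this is the law of $Y(r)$, and $\mu_{-r}*\mu_r=\delta_0$. Fix $\alpha>0$ and put
\[
R(x)=\bbE_xe^{-\alpha V_1},\qquad q(x)=\bbE\big[e^{-\alpha(x+X(1))};B<x\big],\qquad w(r,x)=\int q(x+z)\,\mu_{-r}(\dd z).
\]
By \eqref{e:V1}, $R(x)=\alpha\int_x^\infty q(y)\,\dd y$, and $-\alpha q$ is the left derivative of $R$. Since $B\le1$, we have $V_1-x+1=J(1)$ whenever $x\ge1$. So both $q$ and $\mu_1$, and hence $w$, can be read off from $P$.

\begin{theorem}\label{t:inv}
For compound Poisson $Y$, any profile $\Lambda$ and any $t\in[0,1]$,
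\[
\Lambda(t)=\min\{r\ge0:w(r,t)=0\}.
\]
\end{theorem}

\begin{proof}
For $y\ge t$, let
\[
Q(t,y)=\bbE\Big[e^{-\alpha(y+J(1)-J(t)-1)};\ \inf_{t\le u\le1}\big(y+J(u)-J(t)-u\big)>0\Big].
\]
This is the analogue of $q$ for a system that starts at time $t$ with workload $y-t$. Note that $0\le Q\le1$ and $Q(t,t)=0$.

A system that starts at level $x>t$ at time $0$ cannot be empty during $[0,t]$, so $q(x)=\bbE\,Q(t,x+J(t))$. This also holds for $x=t$. Indeed, up to a null event the system is then empty by time $t$ only if $J(t)=0$, and $Q(t,t)=0$. Thus
\[
q(x)=\int Q(t,x+z)\,\mu_{\Lambda(t)}(\dd z),\qquad x\ge t.
\]
The measures $\mu_r$ are concentrated on $[0,\infty)$, so this relation can be inverted within $[t,\infty)$:
\begin{equation}\label{e:wQ}
w(\Lambda(t),y)=Q(t,y),\qquad y\ge t.
\end{equation}
In particular, $w(\Lambda(t),t)=0$. If $0\le r<\Lambda(t)$, then $w(r,t)=Q(b(r),t)$. This is positive, because with positive probability more than one unit of work arrives during $(b(r),t)$.
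\end{proof}

The same identity shows that one cannot let the job-size distribution vary freely as well.

\begin{theorem}\label{t:non}
There is a stable \textup{M/G/1} queue with the same kernel $P$ as a queue with Poisson arrivals whose arrival rate is periodic and non-constant, and whose job-size distribution depends periodically on the arrival time.
\end{theorem}

\begin{proof}
In the first queue, jobs of size $k/2$ arrive at rate $k^{-3}$, for $k\ge1$. The load is $\frac12\sum_kk^{-2}<1$. Put $F(\zeta)=\sum_{k\ge1}k^{-3}\zeta^k$. Let $\chi\ne0$ be smooth with support in $(0,\frac12)$, and define
\[
F_t(\zeta)=tF(\zeta)-\log\big(1+\epsilon\chi(t)\,\zeta e^{-F(\zeta)/2}\big),\qquad t\in[0,1].
\]
The power series $\sum_k a_k\zeta^k$ with $\sup_k(1+k)^3|a_k|<\infty$ form a Banach algebra under a multiple of this norm, and in this algebra $\partial_tF_t=F+O(\epsilon)$ uniformly in $t$. For small $\epsilon>0$ the coefficients of $\zeta,\zeta^2,\ldots$ in $\partial_tF_t$ are therefore positive, while the constant term is zero. In the second queue, let jobs of size $k/2$ arrive at time $t$ at the rate given by the $k$-th coefficient. The total rate $\partial_tF_t(1)$ is not constant. We have $F_0=0$, $F_1=F$ and
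\begin{equation}\label{e:darboux}
e^{-F_t(\zeta)}=e^{-tF(\zeta)}+\epsilon\chi(t)\,\zeta\,e^{-(t+1/2)F(\zeta)}.
\end{equation}

Let $q$ and $\tilde q$ belong to the two queues, and let $Sf(x)=f(x+\frac12)$. The derivation of \eqref{e:wQ} applies to any Poisson input with a bounded arrival rate, with the law of $J(t)$ in place of $\mu_{\Lambda(t)}$. It gives $(e^{-tF(S)}q)(t)=0$ and $(e^{-F_t(S)}\tilde q)(t)=0$ for $t\in[0,1]$. Using the first identity at $t$ and $t+\frac12$, we find from \eqref{e:darboux} that also $(e^{-F_t(S)}q)(t)=0$.

So $q$ and $\tilde q$ satisfy the same equation, which expresses the value at $t$ through the values at $t+\frac12,t+1,\ldots$ Since $F_1=F$, the two functions agree on $(1,\infty)$, and hence everywhere. As $\alpha>0$ was arbitrary, the kernels are equal.
\end{proof}

We now turn Theorem~\ref{t:inv} into an estimator, taking $\alpha=1$. Let $p=\mu_1(\{0\})=e^{-m}$ and $\theta=\bbE e^{-J(1)}$, and let $\eta$ be the restriction of $\mu_1/p$ to $(0,1]$. The function $q_0(x)=q(x)-\theta e^{1-x}$ vanishes for $x>1$.

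Measures on $[0,1]$ form a Banach algebra under truncated convolution, with the norm $\|\rho\|_a=\int_{[0,1]}e^{-az}|\rho|(\dd z)$. Choose $a$ so large that $\|\nu\|_a\le1/8$. In this algebra $\eta=\exp(\nu)-\delta_0$, so $\|\eta\|_a<1/4$, and $\mu_{-r}=p^{-r}(\delta_0+\eta)^{-r}$ is given by the binomial series. Hence
\begin{equation}\label{e:w}
w(r,t)=\theta^{1-r}e^{1-t}+p^{-r}\sum_{k\ge0}\binom{-r}{k}\int_{[0,1-t]}q_0(t+z)\,\eta^{*k}(\dd z),\qquad r,t\in[0,1].
\end{equation}

Let $s\ge1$ be an integer, and put $h_n=(\log n/n)^{1/(2s+5)}$, $L=(2s+3)\lceil1/h_n\rceil$ and $h=1/L$. Split $(0,1]$ into the \emph{cells} $I_j=((j-1)h,jh]$, and group these into \emph{blocks} of $2s+3$ consecutive cells. The first, third, \ldots, last cell of a block are its $s+2$ \emph{odd cells}. Given $V_0,\ldots,V_n$, we proceed as follows.
\begin{enumerate}
\item Form the empirical distribution of $V_i-V_{i-1}+1$ over those $i$ with $V_{i-1}>1$. Using it in place of $\mu_1$ gives $\hat p$, $\hat\theta$, $\hat\eta$ and $\hat m=-\log\hat p$.
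\item On each block, let $\hat R$ be the polynomial of degree at most $s+1$ such that
\[
\sum_{i=1}^n\one\{V_{i-1}\in I\}\big(e^{-V_i}-\hat R(V_{i-1})\big)=0\quad\text{for every odd cell $I$ of the block.}
\]
Put $\hat q_0(x)=-\hat R'(x)-\hat\theta e^{1-x}$ for $x\in(0,1]$.
\item Insert these estimates in \eqref{e:w} to obtain $\hat w$; the series then has finitely many terms. Set $\hat\Lambda_n(0)=0$ and, with the convention $\inf\emptyset=1$,
\[
\hat\Lambda_n(t)=\inf\{r\in[0,1]:\hat w(r,t)\le0\},\qquad t\in(0,1].
\]
\item On each block, interpolate $\hat\Lambda_n$ at the right end points of the first $s+1$ cells by a polynomial of degree at most $s$. Let $\hat\lambda_n$ be $\hat m$ times its derivative, truncated to $[0,K]$, where $K$ is an upper bound for $\lambda$.
\end{enumerate}
If some cell or $(1,\infty)$ is not visited, or if $\hat p=0$, we set $\hat\Lambda_n(t)=t$ and $\hat\lambda_n=0$.

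\section{Minimax rate for finite intensity}\label{s:rate}
Write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$ and $\|f\|_{C^j}=\max_{i\le j}\|f^{(i)}\|_\infty$. Let $\mathcal M=\mathcal M(s,K)$ be the set of pairs $(\lambda,G)$ such that $G$ has a density $g$ on $[0,1]$, both $\lambda$ and $g$ belong to $C^s[0,1]$, and
\[
\|\lambda\|_{C^s}\le K,\quad\|g\|_{C^s}\le K,\quad\lambda\ge\frac1K,\quad\int z^2\,G(\dd z)\le K,\quad m\int z\,G(\dd z)\le1-\frac1K.
\]
Here $m=\int_0^1\lambda(t)\,\dd t$.

\begin{theorem}\label{t:rate}
Let $s\ge1$ be an integer, $K\ge4$ and $V(0)=0$. There are $c,C>0$, depending only on $s$ and $K$, such that for all large $n$
\begin{equation}\label{e:upper}
\sup_{\mathcal M}\bbE\|\hat\Lambda_n-\Lambda\|_\infty\le C\Big(\frac{\log n}{n}\Big)^{\frac{s+1}{2s+5}},\qquad
\sup_{\mathcal M}\bbE\|\hat\lambda_n-\lambda\|_\infty\le C\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+5}},
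\end{equation}
while all estimators $\tilde\Lambda_n,\tilde\lambda_n$ based on $V_0,\ldots,V_n$ satisfy
\begin{equation}\label{e:lower}
\sup_{\mathcal M}\bbE\|\tilde\Lambda_n-\Lambda\|_\infty\ge c\Big(\frac{\log n}{n}\Big)^{\frac{s+1}{2s+5}},\qquad
\sup_{\mathcal M}\bbE\|\tilde\lambda_n-\lambda\|_\infty\ge c\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+5}}.
\end{equation}
\end{theorem}

\begin{remark}
The lower bounds hold even if $G$ is known to be the standard exponential distribution. Not knowing the job-size distribution therefore has no effect on the minimax rate.
\end{remark}

\begin{proof}[Proof of the upper bounds]
The constants $c,C$ may change from line to line, and all bounds are uniform over $\mathcal M$. Put $z_0=1/(2K)$ and $k_0=\lceil6K\rceil$. Call a job \emph{moderate} if its size lies in $[z_0,2\sqrt K]$. This has probability at least $1/4$, and $k_0$ moderate jobs bring at least three units of work.

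\step{Smoothness of $q$}
Let $\cN f(x)=\int f(x+z)\,\nu(\dd z)$. The identity $w(\Lambda(t),t)=0$ reads
\begin{equation}\label{e:volterra}
q(t)=-\sum_{k\ge1}\frac{(-\Lambda(t))^k}{k!}\,\cN^kq(t),\qquad t\in[0,1].
\end{equation}
Let $f$ be a bounded Borel function with $f(x)=c_fe^{-x}$ for $x>1$. Then $\cN f$ is of the same form, and for $t\in[0,1]$
\[
\frac{\cN f(t)}{m}=\Phi f(t)+c_fe^{-t}\Big(\int e^{-z}G(\dd z)-\int_0^{1-t}e^{-z}g(z)\,\dd z\Big),\qquad\Phi f(t)=\int_t^1f(y)g(y-t)\,\dd y.
\]
The second term belongs to $C^{s+1}$, and $\Phi f$ is continuous. For $f\in C^0[0,1]$ and $f\in C^1[0,1]$, respectively,
\[
(\Phi f)'(t)=-g(0)f(t)-\int_t^1f(y)g'(y-t)\,\dd y,\qquad(\Phi f)'(t)=-f(1)g(1-t)+\Phi(f')(t).
\]
By induction, $\|\cN f\|_{C^{j+1}}\le C(\|f\|_{C^j}+|c_f|)$ for $0\le j\le s$. Also $\|\Lambda^k\|_{C^{s+1}}\le C^k$. So \eqref{e:volterra} shows first that $q$ is continuous on $[0,1]$, and then that $q\in C^j$ implies $q\in C^{j+1}$ for $j\le s$. We obtain
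\begin{equation}\label{e:smooth}
\|q\|_{C^{s+1}}+\|R\|_{C^{s+2}}\le C.
\end{equation}

\step{Slope of $w$ at its first zero}
Let $0\le t'<t\le1$ and $\delta=\min\{t-t',z_0\}/2$. Consider the event that one job arrives in $(t',t'+\delta)$, that $k_0$ jobs arrive in $(t'+z_0/2,t'+z_0)$, that all of these are moderate, and that no other job arrives in $(t',t'+1]$. Its probability is at least $c(t-t')$. On this event, a system with workload $t-t'$ at time $t'$ stays busy beyond time $1$, and its workload at time $1$ is at most $C$. Hence $Q(t',t)\ge c(t-t')$. By \eqref{e:wQ} and $\Lambda'\le K^2$,
\begin{equation}\label{e:slope1}
w(r,t)\ge c\,(\Lambda(t)-r),\qquad0\le r\le\Lambda(t).
\end{equation}
In particular, $\partial_rw(\Lambda(t),t)\le-c$ for $t>0$. Since $w(r,\cdot)=e^{r(m-\cN)}q$, we have $|\partial_r^2w|\le C$ for $r\in[0,2]$. So, with a smaller $c$ and for $t>0$,
\begin{equation}\label{e:slope2}
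w(r,t)\le-c\,(r-\Lambda(t)),\qquad\Lambda(t)\le r\le\Lambda(t)+c.
\end{equation}

\step{Number of visits}
Fix an integer $l\ge1+2k_0\sqrt K$, and let $V_0=x\le1$. Suppose that exactly $k_0$ jobs arrive in $[0,l]$, all moderate and with total size $\Sigma$, the first at time $T$ and the others in $(T,T+z_0)$. If $T=l-\Sigma+v$ with $v\in(0,2]$, then $1\le T\le l-1$ and $V_l=v$. Integrating over the arrival times gives
\begin{equation}\label{e:minor}
\bbP_x(V_l\in I)\ge c|I|\qquad\text{for all $x\le1$ and all intervals }I\subseteq(0,2].
\end{equation}
The idle time in $[i,i+1]$ is at most $\one\{V_i\le1\}$, so
\[
\sum_{i<n-l}\one\{V_i\le1\}\ge-X(n-l).
\]
By Chebyshev's inequality, the right side exceeds $n/(2K)$ with probability $1-O(1/n)$.

The sum $\sum_{i<n-l}\big(\one\{V_{i+l}\in I\}-\bbP_{V_i}(V_l\in I)\big)$ splits, according to $i$ modulo $l$, into $l$ sums of bounded martingale differences. By the Azuma--Hoeffding inequality its modulus is at most $C\sqrt{n\log n}=o(nh)$, with probability $1-O(n^{-2})$. Combining this with \eqref{e:minor}, we find that with probability $1-O(1/n)$ the points $V_0,\ldots,V_{n-1}$ visit every cell at least $cnh$ times, and $(1,2]$ at least $cn$ times.

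\step{Errors in Steps 1 and 2}
By the strong Markov property, the values $V_i-V_{i-1}+1$ at the successive indices with $V_{i-1}>1$ are i.i.d.\ with law $\mu_1$. Similarly, the residuals $e^{-V_i}-R(V_{i-1})$ at the successive visits of $V_{i-1}$ to a cell are bounded martingale differences. Apply the Dvoretzky--Kiefer--Wolfowitz and Azuma--Hoeffding inequalities to the first $k$ terms of these sequences, and take a union bound over $k\le n$ and over the cells. With probability $1-O(1/n)$ we get
\begin{equation}\label{e:step1}
|\hat p-p|+|\hat\theta-\theta|+\sup_{z\le1}|(\hat\eta-\eta)([0,z])|\le C\sqrt{\log n/n}\le Ch^{s+1},
\end{equation}
where we used $\theta\ge p\ge e^{-K}$. With the same probability, the average residual in every cell has modulus at most $C\sqrt{\log n/(nh)}\le Ch^{s+2}$. From now on we work on this event.

Fix a block, and let $f$ be a polynomial of degree at most $s+1$. Suppose that in each odd cell, the average of $f$ over the observed points has modulus at most $\delta$. By the intermediate value theorem, $|f|\le\delta$ at some point of each odd cell. These $s+2$ points are at least $h$ apart, so Lagrange interpolation gives $|f|\le C\delta$ and $|f'|\le C\delta/h$ on the block.

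The case $\delta=0$ shows that the linear system in Step~2 has a unique solution. Now let $f$ be $\hat R$ minus the Taylor polynomial of degree $s+1$ of $R$ at a point of the block. By \eqref{e:smooth} we may take $\delta=Ch^{s+2}$. Since $q=-R'$, it follows that
\begin{equation}\label{e:step2}
\sup_{0<x\le1}|\hat q_0(x)-q_0(x)|\le Ch^{s+1}.
\end{equation}

\step{Errors in Steps 3 and 4}
As $mg\le K^2$, we can use $a=8K^2$ in the norm $\|\cdot\|_a$. By \eqref{e:step1}, $\|\hat\eta\|_a\le1/2$ for large $n$, so $\hat\eta^{*k}([0,1])\le e^a2^{-k}$. From
\[
\hat\eta^{*k}-\eta^{*k}=(\hat\eta-\eta)*\sum_{j<k}\hat\eta^{*j}*\eta^{*(k-1-j)}
\]
we obtain $\sup_{z\le1}|(\hat\eta^{*k}-\eta^{*k})([0,z])|\le Ck2^{-k}h^{s+1}$. In addition, $|\binom{-r}{k}|\le1$ for $r\in[0,1]$, and $\|q_0\|_{C^1}\le C$. Using \eqref{e:step2} and integrating by parts in \eqref{e:w}, we find
\[
|\hat w(r,t)-w(r,t)|\le Ch^{s+1},\qquad r\in[0,1],\ t\in(0,1].
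\]
Together with \eqref{e:slope1} and \eqref{e:slope2}, this yields $\|\hat\Lambda_n-\Lambda\|_\infty\le Ch^{s+1}$. Comparing the interpolant of Step~4 with the Taylor polynomial of degree $s$ of $\Lambda$ gives $\|\hat\lambda_n-\lambda\|_\infty\le Ch^s$. Both losses are bounded and the exceptional event has probability $O(1/n)$, which proves \eqref{e:upper}.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Let $G$ be standard exponential, and let $\chi\ne0$ be smooth with support in $(0,1)$. Put $\lambda_0=1/2$ and
\[
\lambda_j=\tfrac12+a_j'',\qquad a_j(t)=\epsilon h^{s+2}\chi(t/h-j+1),\qquad j=1,\ldots,L.
\]
For a small fixed $\epsilon>0$ these models belong to $\mathcal M$, and $\Lambda_j(t)=t+2a_j'(t)$. Any two of the arrival rates are at distance at least $c\epsilon h^s$, and any two of the profiles at distance at least $c\epsilon h^{s+1}$. Let $P_j$ be the kernel and $\bbP^{(j)}$ the law of the sample in model $j$. By Theorem 2.5 of \citet{tsybakov}, \eqref{e:lower} follows if the Kullback--Leibler divergences satisfy
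\begin{equation}\label{e:KL}
\mathrm{KL}(\bbP^{(j)},\bbP^{(0)})\le\tfrac1{10}\log L,\qquad j=1,\ldots,L.
\end{equation}

For $x\ge1$ we have $P_j(x,\cdot)=P_0(x,\cdot)$. Let $x<1$, and serve the work in order of arrival. Let $N(t)$ count the jobs present at time $t$ that arrived after time $0$. This is a birth--death process with birth rate $\lambda_j(t)$ and death rate $\one\{t>x\}$. Given $N(1)=k$, the workload $V_1$ is a sum of $k$ independent standard exponential variables. Let the row vector $\rho_j$ be the law of $N(1)$, and put $\|\rho\|=\sum_k2^k|\rho(k)|$.

As $\rho_0(0)$ and $\rho_0(1)$ are bounded below, $P_0(x,\dd y)\ge c\,(\delta_0(\dd y)+e^{-y}\dd y)$. The Erlang density $e_k$ satisfies $\int_0^\infty e_k(y)^2e^y\,\dd y=\binom{2k-2}{k-1}\le4^k$. Bounding the divergence by the chi-square distance and using Minkowski's inequality, we get
\begin{equation}\label{e:chi}
\mathrm{KL}\big(P_j(x,\cdot),P_0(x,\cdot)\big)\le C\|\rho_j-\rho_0\|^2.
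\end{equation}

The generator of $N$ is $\lambda_j(t)\mathsf B+\one\{t>x\}\mathsf D$, where the birth and death generators $\mathsf B$ and $\mathsf D$ are bounded for $\|\cdot\|$. Let $T_j(t,t')$ be the transition matrices. For a bounded operator $\mathsf M$ put
\[
v_{\mathsf M}(t)=\delta_0\,T_j(0,t)\,\mathsf M\,T_0(t,1).
\]
This function is bounded and Lipschitz, uniformly in $j$, $x$ and $h$. With $\mathsf C=\mathsf{DB}-\mathsf{BD}$, the Kolmogorov equations give $v_{\mathsf B}'=a_j''v_{\mathsf B^2}+\one\{t>x\}v_{\mathsf C}$. Duhamel's formula and two integrations by parts yield
\begin{align*}
\rho_j-\rho_0=\int_0^1a_j''v_{\mathsf B}\,\dd t
&=-\int_0^1a_j'a_j''v_{\mathsf B^2}\,\dd t-\int_x^1a_j'v_{\mathsf C}\,\dd t\\
&=\frac12\int_0^1(a_j')^2v_{\mathsf B^2}'\,\dd t+a_j(x)v_{\mathsf C}(x)+\int_x^1a_jv_{\mathsf C}'\,\dd t.
\end{align*}
Hence $\|\rho_j-\rho_0\|\le C\epsilon\,(h^{s+3}+h^{s+2}\one\{x\in I_j\})$.

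Since $V(0)=0$, the law of each $V_i$ is a mixture of $\delta_0$ and Erlang laws. Its density on $(0,\infty)$ is at most one, so $\bbP^{(j)}(V_i\in I_j)\le h$. The chain rule and \eqref{e:chi} now give
\[
\mathrm{KL}(\bbP^{(j)},\bbP^{(0)})\le C\epsilon^2nh^{2s+5}\le C\epsilon^2\log n.
\]
As $\log L\ge c\log n$, this proves \eqref{e:KL} for small $\epsilon$.
\end{proof}

\section{A lower bound for infinite intensity}\label{s:log}
The Blumenthal--Getoor index plays no role in Theorem~\ref{t:id}, but the small jumps do affect the attainable accuracy. For $\beta\in(0,1)$, let $Y$ be the tempered stable subordinator with
\begin{equation}\label{e:ts}
\varphi(\alpha)=\alpha+1-(1+\alpha)^\beta.
\end{equation}
Both its index and its load equal $\beta$. For $\beta=1/2$ it is an inverse Gaussian process.

\begin{theorem}\label{t:log}
Let $\varphi$ be known and given by \eqref{e:ts}, let $s\ge1$ be an integer, and let $V(0)=0$. There is a finite $\gamma=\gamma(\beta,s)$ such that, for all large $n$, every estimator $\tilde\Lambda_n$ based on $V_0,\ldots,V_n$ satisfies
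\[
\sup_{\Lambda:\ \|\Lambda'-1\|_{C^s}\le1/2}\bbE\|\tilde\Lambda_n-\Lambda\|_\infty\ge(\log n)^{-\gamma}.
\]
\end{theorem}

\begin{proof}
We show that there are many more well-separated profiles than distinguishable kernels. Put $\epsilon=n^{-2}$, and call a quantity \emph{polylogarithmic} if it is bounded by a fixed power of $\log n$. Since $\bbE e^{Y(1)/2}<\infty$, we can choose $x_n=O(\log n)$ with $\bbP(1+Y(1)>x_n)\le\epsilon$.

Let $H$ be the kernel of the homogeneous system over a time interval of length $1/3$. Let $f_u$ be the density of $Y(u)-u$, and let $p(x,u)=\bbP_x(V(u)=0)$ in that system. The classical formulas for the dam \citep{takacs,prabhu} state that, for $u\le1$ and $y>0$,
\[
p(x,u)=\frac1u\int_{\min\{x,1\}}^1zf_u(-z)\,\dd z,\qquad H(x,[0,y])=\int_{-\infty}^{y-x}f_{1/3}(z)\,\dd z-\int_0^{1/3}p(x,u)f_{1/3-u}(y)\,\dd u.
\]

\step{Bounds on $f_u$}
We have $f_u(y)=\frac1{2\pi}\int e^{\alpha y+u\varphi(\alpha)}\,\dd\omega$, with $\alpha=-\frac12+\mathrm i\omega$. On this line $|\varphi(\alpha)|\le C(1+|\omega|)$ and $\operatorname{Re}\varphi(\alpha)\le C-c|\omega|^\beta$. So there is a constant $a$ such that, for $u\in[\frac16,\frac13]$ and $N\ge2$, all partial derivatives of $f_u(y)$ in $(u,y)$ of order at most $N+1$ are bounded by $N^{aN}e^{-y/2}$. They vanish for $y<-1$.

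Take $N=\lceil\log(1/\epsilon)\rceil$, and use Taylor polynomials with $N$ terms on intervals of length $N^{-a}/e$. It follows that each of the three $L^1(\bbR)$-valued curves
\begin{equation}\label{e:curves}
x\mapsto f_{1/3}(\cdot-x)\ \text{ on }[0,x_n],\qquad u\mapsto f_u'\ \text{ and }\ u\mapsto f_u\ \text{ on }[\tfrac16,\tfrac13]
\end{equation}
is uniformly within $C\epsilon$ of a sum $\sum_j\psi_j(\cdot)\,g_j$ with polylogarithmically many terms. Here the $\psi_j$ are bounded scalar functions and $g_j\in L^1(\bbR)$.

For small $u$ we use $f_u(y)=e^{-y}u^{-1/\beta}\sigma((y+u)u^{-1/\beta})$, where the positive stable density $\sigma$ is unimodal and $\sigma(z)=O(z^{-1-\beta})$. For such $u$ the function $f_u$ decreases on $(0,\infty)$, so $\int_0^\infty|f_u'(y)|\,\dd y=f_u(0)=O(u^{-\beta})$. Together with the Fourier bound, this gives
\begin{equation}\label{e:int}
\int_0^{1/3}\int_0^\infty|f_u'(y)|\,\dd y\,\dd u<\infty.
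\end{equation}

\step{Approximation of $H$ by a kernel of low rank}
By \eqref{e:int}, $H(x,\cdot)$ has on $(0,\infty)$ the density
\[
f_{1/3}(\cdot-x)-\int_0^{1/6}p(x,u)f_{1/3-u}'\,\dd u-\int_{1/6}^{1/3}p(x,u)f_{1/3-u}'\,\dd u.
\]
The first two terms are approximated through the first two curves in \eqref{e:curves}. The third curve shows that on $[\frac16,\frac13]$ the function $p(x,\cdot)$ is within $C\epsilon$ of a linear combination of the functions $\psi_j(u)/u$. By \eqref{e:int}, the third term is then within $C\epsilon$, in $L^1(0,\infty)$, of the span of the functions $\int_{1/6}^{1/3}u^{-1}\psi_j(u)f_{1/3-u}'\,\dd u$.

Adding $\delta_0$, we obtain a space of signed measures, of polylogarithmic dimension $D$, that lies within total variation distance $C\epsilon$ of every $H(x,\cdot)$ with $x\le x_n$. Let $\xi_1,\ldots,\xi_D$ be an Auerbach basis of this space, so that the basis vectors and the coordinate functionals have norm one. There are then functions $|c_j|\le2$ such that
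\[
\tilde H(x,\cdot)=\sum_jc_j(x)\,\xi_j\quad\text{satisfies}\quad\|H(x,\cdot)-\tilde H(x,\cdot)\|_{\mathrm{TV}}\le C\epsilon,\qquad x\le x_n.
\]
The $c_j$ can be taken piecewise constant, as $H(x,\cdot)$ is continuous in total variation. We set $c_j(x)=0$ for $x>x_n$.

\step{Counting}
Suppose that $\Lambda(t)=t$ on $[0,\frac13]\cup[\frac23,1]$. Then $P=HM_\Lambda H$ for a Markov kernel $M_\Lambda$. For $x\ge1$, $P(x,\cdot)$ does not depend on $\Lambda$. For $x\le1$ we have $V(2/3)\le1+Y(1)$. Replacing first the last and then the first factor $H$ by $\tilde H$, we see that $P(x,\cdot)$ is within $C\epsilon$ of
\[
\sum_{j,k}c_j(x)A_{jk}(\Lambda)\,\xi_k,\qquad A_{jk}(\Lambda)=\iint\xi_j(\dd v)M_\Lambda(v,\dd v')\,c_k(v')\in[-2,2].
\]
Cover $[-2,2]^{D^2}$ by cubes of side $\epsilon/D^2$. Fewer than $2^l$ cubes suffice, for a polylogarithmic integer $l$. Let $\chi\ne0$ be smooth with support in $(0,1)$, let $\delta>0$ be a small constant, and consider the $2^l$ profiles
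\[
\Lambda_\omega(t)=t+\delta\,l^{-s-1}\sum_{j=1}^l\omega_j\,\chi(3lt-l-j+1),\qquad t\in[0,1],\quad\omega\in\{0,1\}^l.
\]
They satisfy $\|\Lambda_\omega'-1\|_{C^s}\le1/2$, and any two are at distance at least $c\,l^{-s-1}$.

Two of these profiles have their matrices $(A_{jk})$ in the same cube. Their kernels then differ by at most $C\epsilon$ in total variation, uniformly in $x$. The two laws of $(V_0,\ldots,V_n)$ therefore differ by at most $Cn\epsilon\to0$. Under one of these two profiles, any estimator has risk at least $c\,l^{-s-1}$. Since $l$ is polylogarithmic, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Baccelli et~al.(2009)]{bmvb}
Baccelli, F., Machiraju, S., Veitch, D., and Bolot, J. (2009). The role of PASTA in network measurement. \emph{IEEE/ACM Transactions on Networking}, 17:1340--1353.

\bibitem[Bertoin(1996)]{bertoin}
Bertoin, J. (1996). \emph{Lévy Processes}. Cambridge University Press.

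\bibitem[Bodas et~al.(2023)]{bmr}
Bodas, S.~A., Mandjes, M., and Ravner, L. (2023). Statistical inference for a service system with non-stationary arrivals and unobserved balking. arXiv:2311.16884.

\bibitem[Buchmann and Grübel(2003)]{bg}
Buchmann, B. and Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. \emph{Annals of Statistics}, 31:1054--1074.

\bibitem[Chen et~al.(2011)]{cccs}
Chen, X., Cheng, L., Chadam, J., and Saunders, D. (2011). Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. \emph{Annals of Applied Probability}, 21:1663--1693.

\bibitem[Chen et~al.(2016)]{cln}
Chen, N., Lee, D.~K.~K., and Negahban, S. (2016). Super-resolution estimation of cyclic arrival rates. arXiv:1610.09600.

\bibitem[Ekström and Janson(2016)]{ej}
Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. \emph{Annals of Applied Probability}, 26:3154--3177.

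\bibitem[Escauriaza et~al.(2003)]{ess}
Escauriaza, L., Seregin, G., and \v{S}verák, V. (2003). Backward uniqueness for the heat operator in half-space. \emph{Algebra i Analiz}, 15:201--214.

\bibitem[Hansen and Pitts(2006)]{hp}
Hansen, M.~B. and Pitts, S.~M. (2006). Nonparametric inference from the M/G/1 workload. \emph{Bernoulli}, 12:737--759.

\bibitem[Jacobovic and Kobzantsev(2026)]{jk}
Jacobovic, R. and Kobzantsev, B. (2026). Nonparametric inference from possibly unstable M/G/1 workload observations. arXiv:2607.08472.

\bibitem[Last and Penrose(2017)]{lp}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Mandache(2001)]{mandache}
Mandache, N. (2001). Exponential instability in an inverse problem for the Schrödinger equation. \emph{Inverse Problems}, 17:1435--1444.

\bibitem[Micu and Zuazua(2001)]{mz}
Micu, S. and Zuazua, E. (2001). On the lack of null-controllability of the heat equation on the half-line. \emph{Transactions of the American Mathematical Society}, 353:1635--1659.

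\bibitem[Nieman et~al.(2022)]{nmr}
Nieman, D., Mandjes, M., and Ravner, L. (2022). Input estimation from discrete workload observations in a Lévy-driven storage system. arXiv:2205.09980.

\bibitem[Picard and Lefèvre(1997)]{pl}
Picard, P. and Lefèvre, C. (1997). The probability of ruin in finite time with discrete claim size distribution. \emph{Scandinavian Actuarial Journal}, 1997:58--69.

\bibitem[Prabhu(1998)]{prabhu}
Prabhu, N.~U. (1998). \emph{Stochastic Storage Processes}, 2nd edition. Springer.

\bibitem[Ravner(2023)]{r23}
Ravner, L. (2023). Nonparametric estimation of the job-size distribution for an M/G/1 queue with Poisson sampling. arXiv:2307.10116.

\bibitem[Ravner et~al.(2019)]{rbm}
Ravner, L., Boxma, O., and Mandjes, M. (2019). Estimating the input of a Lévy-driven queue by Poisson sampling of the workload process. \emph{Bernoulli}, 25:3734--3761.

\bibitem[Roughan(2006)]{roughan}
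Roughan, M. (2006). A comparison of Poisson and uniform sampling for active measurements. \emph{IEEE Journal on Selected Areas in Communications}, 24:2299--2312.

\bibitem[Takács(1967)]{takacs}
Takács, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
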